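\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage[margin=1.4in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lemm}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\theoremstyle{remark}
\newtheorem{rema}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Gs}{\Gamma_{*}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\arm}{\mathrm{arm}}
\newcommand{\ind}{\mathbf{1}}

\title{A Tight Ceiling on What Additional Trials Can Add\\ to a Density-Ratio Sensitivity Analysis across Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nie, Imbens and Wager extrapolate a randomized trial to a new location by assuming that the density of an unmeasured effect modifier changes by at most a factor $\Gamma$. We ask how far their bounds can be improved when the trial is run in many locations and all trials and arms are analyzed jointly. Suppose that their model links every trial to the target with parameter $\Gs$. We prove that the sharp interval from any one trial at level $\Gamma$ lies inside the sharp interval from all trials at level $\Gamma\Gs^2$, whatever the numbers of trials and arms. The factor $\Gs^2$ is optimal when these numbers are unrestricted and the estimand may average over arms. It remains optimal for binary outcomes, and when the trials have almost identical outcome distributions in every arm. In one such example every trial shows nearly the same negative effect, yet the sharp interval at level $\Gs$ is arbitrarily short and positive. For two-arm trials and $\Gamma\ge\Gs$, the optimal factor relative to an arm-by-arm analysis of all the trials is exactly $\Gs$.
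\end{abstract}

\section{Introduction}

A policy is often tested in a few places and then adopted somewhere else. If the people in the new location differ from the trial participants in unrecorded ways, then reweighting on covariates does not recover the effect of the policy there. \citet{nie2021} address this problem by bounding, by a constant $\Gamma$, the density ratio of an unmeasured effect modifier between the two locations. They bound the target effect by linear programming, and shorten the resulting interval by requiring the weights to balance covariates.

Their program uses one trial and splits into one problem per arm. Their model says more, because the same hidden variable acts in every arm. With one trial this extra structure has no consequences. With several trials, the differences between locations in all the arms must be explained by one set of shifts in the hidden variable. Each new trial and each new arm then adds constraints on the target. It is natural to hope that enough of them would make the single-trial bounds arbitrarily conservative.

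This paper determines how much can be gained. We measure the gain on the scale on which sensitivity analyses are reported: by what factor must $\Gamma$ be increased before the best possible joint analysis admits every effect that the simpler analysis admits? Suppose that the model holds with parameter $\Gs>1$ between each trial and the target. We find the following.
\begin{enumerate}[(i)]
\item The factor is at most $\Gs^2$, for any numbers of trials and arms. This holds even if the simpler analysis is the sharp analysis of a single trial (Theorem~\ref{thm:ceiling}).
\item With many trials and arms, and an estimand that averages over arms, the factor can be arbitrarily close to $\Gs^2$. This holds even if the simpler analysis uses all the trials, one arm at a time, and even if the trials' outcome distributions agree within a factor $1+\epsilon$ in every arm (Theorem~\ref{thm:example}).
\item With two arms and $\Gamma\ge\Gs$, the worst-case factor relative to the arm-by-arm analysis is exactly $\Gs$ (Theorems~\ref{thm:observable} and~\ref{thm:two}).
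\end{enumerate}
In particular, an analyst who works at the correct level $\Gamma=\Gs$ can have that level at most cubed, and no smaller exponent is valid in general.

The main construction is (ii). It is unsurprising that a second trial helps when its results visibly differ from those of the first. In our example no arm shows an appreciable difference between any two trials. Taken together, however, the arms prove that the trial populations differ by nearly the largest amount that the model allows.

\subsection{Related Work}

The sensitivity model of \citet{nie2021} adapts the marginal sensitivity model of \citet{tan2006} and \citet{zhao2019} to external validity. For observational studies, \citet{dorn2023} obtained sharp bounds and showed that the extreme values for the two arms can be attained together. The closest recent work is \citet{asiaee2026}, who give sharp bounds for extrapolating one trial when the outcome density ratio is bounded separately in each arm. Their interval is the one called $I_k(\Gamma)$ below. Partial identification from several environments is studied under different assumptions by \citet{schweisthal2024}, who treat the environment as an instrument, and by \citet{boyarsky2026}, who restrict the effects of site-level variables. These papers do not bound the improvement available from a hidden modifier shared by several trials and arms.

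That separately valid marginal models need not have a common hidden variable is the phenomenon behind Bell inequalities \citep{fine1982}, and we claim no novelty for it. Here one party chooses an arm, and the other chooses a trial and observes a binary selection indicator. In this language, \citet{pironio2014} describes all the inequalities for two trials. The inequality behind Theorem~\ref{thm:two} belongs to a scenario for which he also gives a family of facets. In related compatibility problems, the worst-case gap between separate and joint models grows without bound with the size of the problem \citep{bluhm2022}. Our question differs because one joint model is known to exist, and we ask how far its unobserved target can be moved. This is what makes a bound free of dimension possible. Attaining that bound requires an example that has a joint model for one target and is far from having one for another.

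Several ingredients come from elsewhere. The absence of any gain with one trial also follows from the extremality of randomized response among private mechanisms with two inputs \citep{kairouz2016}. Our example uses sets that meet every line in few points, as in \citet{dvir2012}, and builds them from a field norm, a device familiar from \citet{kollar1996}. Bounding the number of influential coordinates by an $L^2$ identity or inequality is standard in the analysis of long-code tests \citep{hastad2001}.

\section{Extrapolating from Several Locations}

\subsection{Formal Model and Assumptions}

There are $K$ trial locations, with populations $P_1,\dots,P_K$, and a target location with population $Q$. Each unit has observed covariates $X$ and an unmeasured effect modifier $U$, both in standard Borel spaces. It also has potential outcomes $Y(0),\dots,Y(m-1)\in[0,1]$. In each trial the arm $W$ is assigned independently of all these variables, with known positive probabilities, and we observe independent copies of $(X,W,Y(W))$. In the target we observe independent copies of $X$ alone. The estimand is a fixed contrast
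\[
\tau=\sum_{w=0}^{m-1}c_w\,\E_Q[Y(w)].
\]
Examples are the average treatment effect, and the effect relative to control of a treatment whose version is drawn at random. We impose the three identifying assumptions of \citet{nie2021} on every trial.

\begin{assu}[Common outcome mechanism]\label{assu:kernel}
The conditional law of $(Y(0),\dots,Y(m-1))$ given $(X,U)$ is the same in all locations.
\end{assu}

\begin{assu}[Overlap]\label{assu:overlap}
The law of $X$ under $Q$ is absolutely continuous with respect to its law under each $P_k$.
\end{assu}

\begin{assu}[Bounded hidden shift]\label{assu:shift}
There is a constant $\Gs\ge1$ such that, for every $k$ and $Q$-almost every $x$,
\[
\Gs^{-1}\,Q(U\in\cdot\mid X=x)\;\le\;P_k(U\in\cdot\mid X=x)\;\le\;\Gs\,Q(U\in\cdot\mid X=x).
\]
\end{assu}

From now on, laws of outcomes are conditional on $X=x$. We suppress $x$, and relations between such laws are understood to hold for $Q$-almost every $x$. We write $P_k^w$ for the law of $Y(w)$ in trial $k$, which is identified by randomization. For a finite signed measure $R$ on $[0,1]^m$, $R^w$ denotes its marginal for arm $w$. The total mass of a nonnegative measure $R$ is $|R|$.

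\subsection{Three identified sets}

A \emph{candidate} is a family $\nu=(\nu^w)_w$ of conditional outcome laws for the target. Together with the target law of $X$, it determines a value of $\tau$. For $\Gamma\ge1$, define
\[
\cS_k(\Gamma)=\bigl\{\nu:\ \Gamma^{-1}\nu^w\le P_k^w\le\Gamma\nu^w\ \text{ for all }w\bigr\},
\qquad
\cS_\arm(\Gamma)=\bigcap_{k=1}^K\cS_k(\Gamma).
\]
Let $\cS(\Gamma)$ be the set of candidates that arise from some data generating process that reproduces the law of the observed data and satisfies Assumptions~\ref{assu:kernel}--\ref{assu:shift} with parameter $\Gamma$. The corresponding sets of values of $\tau$ are the \emph{single-trial} interval $I_k(\Gamma)$, the \emph{arm-by-arm} interval $I_\arm(\Gamma)$, and the \emph{sharp} interval $I(\Gamma)$.

\begin{prop}\label{prop:coupling}
A candidate $\nu$ belongs to $\cS(\Gamma)$ if and only if there are probability laws $\Pi,\Pi_1,\dots,\Pi_K$ on $[0,1]^m$, measurable in $x$, such that for all $k$ and $w$,
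\begin{equation}\label{eq:coupling}
\Pi^w=\nu^w,\qquad \Pi_k^w=P_k^w,\qquad \Gamma^{-1}\Pi\le\Pi_k\le\Gamma\Pi .
\end{equation}
\end{prop}

All three sets are therefore convex, and $I(\Gamma)\subseteq I_\arm(\Gamma)\subseteq I_k(\Gamma)$.

To connect these sets to covariate balancing, take $\nu\in\cS_k(\Gamma)$. The weight $z=d\nu^w/dP_k^w$ lies in $[\Gamma^{-1},\Gamma]$ and has mean one given $X$ and $W$. It is therefore feasible for the population version of the program of \citet{nie2021}, with the correct covariate density ratio and any balancing functions. If $X$ is finite and its indicators are balanced, these are exactly the feasible weights, and the program returns $I_k(\Gamma)$.

The sharp interval is the benchmark for every other method. Following \citet{nie2021}, say that an estimator $[\hat\tau^-,\hat\tau^+]$ \emph{consistently covers} $t$ if $\Pr(\hat\tau^--\epsilon<t<\hat\tau^++\epsilon)\to1$ for every $\epsilon>0$ as all sample sizes grow. Call it \emph{valid at level} $\Gamma$ if it consistently covers $\tau$ whenever Assumptions~\ref{assu:kernel}--\ref{assu:shift} hold with parameter $\Gamma$.

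\begin{prop}\label{prop:benchmark}
An estimator that is valid at level $\Gamma$ consistently covers every point of $I(\Gamma)$. Conversely, if the covariates and outcomes have known finite ranges, there is an estimator whose endpoints converge in probability to those of $I(\Gamma)$ whenever Assumptions~\ref{assu:kernel}--\ref{assu:shift} hold with parameter $\Gamma$.
\end{prop}

\section{A ceiling via envelopes}

Condition \eqref{eq:coupling} compares the target with the trials on the whole space of potential outcomes. Our first observation is that only the trials need to be compared there. The target can then be checked one arm at a time.

\begin{prop}[Envelope criterion]\label{prop:envelope}
Let $\Lambda>1$. A candidate $\nu$ belongs to $\cS(\Lambda)$ if and only if there are probability laws $R_1,\dots,R_K$ and finite measures $A,B$ on $[0,1]^m$, measurable in $x$, such that for all $k$ and $w$,
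\begin{equation}\label{eq:envelope}
R_k^w=P_k^w,\qquad A\le R_k\le B,\qquad \Lambda^{-1}B^w\le\nu^w\le\Lambda A^w .
\end{equation}
\end{prop}

There need not be any joint law between $\Lambda^{-1}B$ and $\Lambda A$ with marginals $\nu^w$. The proof gets around this by adding the same signed measure, with zero marginals, to every $R_k$. This changes the dependence between potential outcomes and leaves the observed data unchanged.

If the model is correct, the true joint laws in any two trials are within a factor $\Gs^2$ of each other. Multiples of any one of them can then serve as envelopes, which gives the ceiling.

\begin{theo}\label{thm:ceiling}
Suppose that Assumptions~\ref{assu:kernel}--\ref{assu:shift} hold with parameter $\Gs$. For all $K$ and $m$, every trial $k$ and every $\Gamma\ge1$, we have $\cS_k(\Gamma)\subseteq\cS(\Gamma\Gs^2)$. Hence, for every contrast,
\[
I(\Gamma)\;\subseteq\;I_\arm(\Gamma)\;\subseteq\;I_k(\Gamma)\;\subseteq\;I(\Gamma\Gs^2).
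\]
\end{theo}

With Proposition~\ref{prop:benchmark}, this is a lower bound for all methods. Any estimator that is valid at level $\Gamma\Gs^2$ must consistently cover every point of $I_k(\Gamma)$, however many trials it uses. Likewise, the level at which a zero effect first becomes compatible with the data rises by a factor of at most $\Gs^2$ when further trials are added.

\begin{rema}
The sets in Theorem~\ref{thm:ceiling} depend only on the law of the observed data. We may therefore replace $\Gs$ by any level at which the model is not refuted, that is, any $\Gamma_0$ with $\cS(\Gamma_0)\ne\emptyset$.
\end{rema}

\section{Reaching the ceiling with nearly identical trials}

The proof of Theorem~\ref{thm:ceiling} pays for the largest possible hidden difference between two trials. One might expect a much smaller factor to suffice when the observed differences are small. We now show that it does not. In this section the estimand is
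\begin{equation}\label{eq:contrast}
\tau=\frac1{m-1}\sum_{w=1}^{m-1}\E_Q[Y(w)-Y(0)],
\end{equation}
and $\tau_k$ denotes the same contrast under $P_k$.

\begin{theo}\label{thm:example}
Let $\Gs>1$ and $\epsilon>0$, and put $\theta=1/(1+\Gs)$. There is a data generating process with no covariates, finitely many trials and arms, and finitely many outcome values, that satisfies Assumptions~\ref{assu:kernel}--\ref{assu:shift} with parameter $\Gs$ and has the following properties for the contrast \eqref{eq:contrast}.
\begin{enumerate}[(a)]
\item For all trials $j,k$ and all arms $w$, $P_j^w\le(1+\epsilon)P_k^w$. Moreover, $|\tau_k-(\theta-\frac12)|\le\epsilon$ for all $k$.
\item For every $\Gamma\ge1+\epsilon$, the interval $I_\arm(\Gamma)$ contains a point that is at most $\theta/\Gamma-\frac12+\epsilon$.
\item For every $\Lambda\ge1$,
\[
I(\Lambda)\subseteq\Bigl[\frac{\theta\Gs^2}{\Lambda}-\frac12-\epsilon,\ \ (1+\epsilon)\theta\Lambda-\frac12\Bigr].
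\]
\end{enumerate}
Furthermore, for any $\Gamma>1$ and $1\le\Lambda<\Gamma\Gs^2$, there is a process with binary outcomes that satisfies the assumptions with parameter $\Gs$ and the first part of (a), and has $I_\arm(\Gamma)\not\subseteq I(\Lambda)$ for the contrast \eqref{eq:contrast}.
\end{theo}

Parts (b) and (c) show that the joint analysis moves the whole lower sensitivity curve by the factor $\Gs^2$, up to an arbitrarily small error. They also show how much the conclusion can change at the correct level $\Lambda=\Gs$. Take $\Gs=2$ and let $\epsilon\to0$. The effect in every trial tends to $-1/6$, and the arm-by-arm interval reaches down to $-1/3$. The sharp interval shrinks to the true target effect, which tends to $+1/6$.

The construction is as follows. The hidden types that respond to treatment are the points of a nine-dimensional affine space over a field with $q$ elements. Each trial over-represents a sparse set of these points by the factor $\Gs^2$. Each active arm corresponds to a direction, and its outcome reveals only the line through the unit's type in that direction. A line has $q$ points, of which at most nine are over-represented in any trial. Within each arm, the trials therefore differ by a factor $1+O(1/q)$.

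The difficulty is to rule out every other explanation of these small differences, including those with an entirely different hidden variable. We do so with a linear test attached to each line. Any hidden state can exceed its allowance on only a negligible number of lines, because it has few influential points and two points determine a line. Summing the tests over all lines recovers the full factor $\Gs^2$.

\begin{rema}
No function of $\Gamma$ alone can replace $\Gamma\Gs^2$ in Theorem~\ref{thm:ceiling} if $\Gs$ is unrestricted. Fix $\Gamma>1$ and $\Lambda\ge1$, take $\Gs>\Lambda$, and let $\epsilon$ be small. Then $I_\arm(\Gamma)$ is nonempty by (b), whereas $I(\Lambda)$ is empty by (c).
\end{rema}

\begin{rema}
The example is a worst case and not a practical design. For fixed $\Gs$, parts (a)--(c) use $O(\epsilon^{-40})$ arms and $O(\epsilon^{-50})$ trials, and we have not optimized these exponents. Theorem~\ref{thm:observable} below shows that at least of order $1/\epsilon$ arms are needed to obtain any fixed factor greater than one under (a).
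\end{rema}

\section{The exact factor for two arms}

With few arms, the gain is controlled by the visible disagreement between the trials. Let $a_w=\bigwedge_kP_k^w$ and $b_w=\bigvee_kP_k^w$ be the measures whose densities are the pointwise minimum and maximum of the trial densities in arm $w$. Define
\[
L=\operatorname*{ess\,sup}_x\ \max_w\ \max\bigl\{|b_w|,\ 1/|a_w|\bigr\},
\]
where the essential supremum is under $Q$. The mass $|a_w|$ is a Doeblin coefficient \citep{makur2024}, and $\log|b_w|$ is the maximal leakage from the location to the outcome \citep{issa2020}. The index $L$ is identified, and $L\le1+\epsilon$ under part (a) of Theorem~\ref{thm:example}.

\begin{theo}\label{thm:observable}
Suppose that Assumptions~\ref{assu:kernel}--\ref{assu:shift} hold with parameter $\Gs$. Then $L\le\Gs$, and $\cS_\arm(\Gamma)\subseteq\cS(\Gamma L^{m-1})$ for every $\Gamma\ge1$. In particular, with two arms and any number of trials,
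\[
I_\arm(\Gamma)\;\subseteq\;I(\Gamma L)\;\subseteq\;I(\Gamma\Gs).
\]
\end{theo}

With one trial we have $L=1$, and we recover the sharpness of the single-trial interval. With several trials, the theorem gives a simple check on whether a joint analysis is worthwhile. Suppose that there are two arms and a binary outcome, and that within each arm and covariate stratum the success probabilities of the trials differ by at most $d<1$. Then $L\le1/(1-d)$. If $d=0.05$, no valid analysis can raise the level at which the arm-by-arm interval reaches zero by more than $5.3$ percent.

The factor $\Gs$ for two arms cannot be reduced.

\begin{theo}\label{thm:two}
Let $\Gamma\ge\Gs>1$ and $1\le\Lambda<\Gamma\Gs$. There is a data generating process with two arms, no covariates and finitely many trials that satisfies Assumptions~\ref{assu:kernel}--\ref{assu:shift} with parameter $\Gs$, and has $I_\arm(\Gamma)\not\subseteq I(\Lambda)$ for $\tau=\E_Q[Y(1)-Y(0)]$.
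\end{theo}

\begin{rema}
For $\Gamma\ge\Gs$, the worst-case factor is thus $\Gs$ with two arms and $\Gs^2$ with arbitrarily many. We have not determined it for a fixed number $m\ge3$ of arms, or for the comparison of two arms within a larger trial. In both cases it lies between $\Gs$ and $\Gs^2$, since arms with constant outcomes can be added to the example in Theorem~\ref{thm:two}.
\end{rema}

\begin{thebibliography}{99}

\bibitem[Asiaee et~al.(2026)]{asiaee2026}
A.~Asiaee, S.~Pal, C.~Beck and J.~D. Huling.
Sharp bounds for treatment effect generalization under outcome distribution shift.
\emph{Conference on Causal Learning and Reasoning}, 2026. arXiv:2602.09595.

\bibitem[Bluhm et~al.(2022)]{bluhm2022}
A.~Bluhm, A.~Jen\v{c}ov\'a and I.~Nechita.
Incompatibility in general probabilistic theories, generalized spectrahedra, and tensor norms.
\emph{Communications in Mathematical Physics}, 393, 2022.

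\bibitem[Boyarsky et~al.(2026)]{boyarsky2026}
A.~Boyarsky, N.~Egami and H.~Namkoong.
A sensitivity framework for assessing external validity.
arXiv:2611.16242, 2026.

\bibitem[Dorn and Guo(2023)]{dorn2023}
J.~Dorn and K.~Guo.
Sharp sensitivity analysis for inverse propensity weighting via quantile balancing.
\emph{Journal of the American Statistical Association}, 118, 2023.

\bibitem[Dvir and Lovett(2012)]{dvir2012}
Z.~Dvir and S.~Lovett.
Subspace evasive sets.
\emph{ACM Symposium on Theory of Computing}, 2012.

\bibitem[Fine(1982)]{fine1982}
A.~Fine.
Hidden variables, joint probability, and the Bell inequalities.
\emph{Physical Review Letters}, 48, 1982.

\bibitem[H{\aa}stad(2001)]{hastad2001}
J.~H{\aa}stad.
Some optimal inapproximability results.
\emph{Journal of the ACM}, 48, 2001.

\bibitem[Issa et~al.(2020)]{issa2020}
I.~Issa, A.~B. Wagner and S.~Kamath.
An operational approach to information leakage.
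\emph{IEEE Transactions on Information Theory}, 66, 2020.

\bibitem[Kairouz et~al.(2016)]{kairouz2016}
P.~Kairouz, S.~Oh and P.~Viswanath.
Extremal mechanisms for local differential privacy.
\emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Koll\'ar et~al.(1996)]{kollar1996}
J.~Koll\'ar, L.~R\'onyai and T.~Szab\'o.
Norm-graphs and bipartite Tur\'an numbers.
\emph{Combinatorica}, 16, 1996.

\bibitem[Makur and Singh(2024)]{makur2024}
A.~Makur and J.~Singh.
Doeblin coefficients and related measures.
\emph{IEEE Transactions on Information Theory}, 70, 2024.

\bibitem[Nie et~al.(2021)]{nie2021}
X.~Nie, G.~Imbens and S.~Wager.
Covariate balancing sensitivity analysis for extrapolating randomized trials across locations.
arXiv:2112.04723, 2021.

\bibitem[Pironio(2014)]{pironio2014}
S.~Pironio.
All CHSH polytopes.
arXiv:1402.6914, 2014.

\bibitem[Schweisthal et~al.(2024)]{schweisthal2024}
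J.~Schweisthal, D.~Frauen, M.~van~der Schaar and S.~Feuerriegel.
Meta-learners for partially-identified treatment effects across multiple environments.
arXiv:2406.02464, 2024.

\bibitem[Tan(2006)]{tan2006}
Z.~Tan.
A distributional approach for causal inference using propensity scores.
\emph{Journal of the American Statistical Association}, 101, 2006.

\bibitem[Zhao et~al.(2019)]{zhao2019}
Q.~Zhao, D.~S. Small and B.~B. Bhattacharya.
Sensitivity analysis for inverse probability weighting estimators via the percentile bootstrap.
\emph{Journal of the Royal Statistical Society, Series B}, 81, 2019.

\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:coupling}}

\begin{proof}
Given a process that produces $\nu$, let $\Pi$ and $\Pi_k$ be the conditional laws of $(Y(w))_w$ given $X=x$ in the target and in trial $k$. They have the required marginals. Integrating the common kernel of Assumption~\ref{assu:kernel} against the inequalities of Assumption~\ref{assu:shift} gives the inequalities in \eqref{eq:coupling}.

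Conversely, keep the observed covariate laws and assignment probabilities. Let $U$ take values in $[0,1]^m$, with conditional law $\Pi$ in the target and $\Pi_k$ in trial $k$, and let $Y(w)$ be coordinate $w$ of $U$. On the $Q$-null set of covariate values where \eqref{eq:coupling} is not given, use $\bigotimes_wP_k^w$ in trial $k$. This process satisfies the assumptions with parameter $\Gamma$, reproduces the observed law, and has target laws $\nu$.
\end{proof}

\section{Proof of Proposition \ref{prop:benchmark}}

\begin{proof}
Each $t\in I(\Gamma)$ is the value of $\tau$ in a process that satisfies the assumptions with parameter $\Gamma$ and has the same observed law. The estimator has the same distribution under that process, so it consistently covers $t$.

For the converse, let $N$ be the smallest sample size. For each $x$ seen in the target, minimize and maximize $\sum_wc_w\int y\,d\Pi^w(y)$ over probability laws satisfying $\Gamma^{-1}\Pi\le\Pi_k\le\Gamma\Pi$. Require each entry of $\Pi_k^w$ to be within $N^{-1/3}$ of its empirical counterpart. Return an arbitrary value if this program is undefined or infeasible.

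By Assumption~\ref{assu:overlap}, the empirical conditional probabilities have errors $O_p(N^{-1/2})$. With probability tending to one, the feasible set therefore contains the nonempty population polytope with exact marginals $P_k^w$. It is also contained in the population polytope with tolerance $2N^{-1/3}$. The latter compact sets decrease to the exact polytope, so both optimal values converge. The constraints do not link different values of $x$. Averaging the optimal values over the empirical target law of $X$ thus gives consistent estimates of the endpoints of $I(\Gamma)$.
\end{proof}

\section{Proof of Proposition \ref{prop:envelope}}

\begin{proof}
If $\nu\in\cS(\Lambda)$, take the laws in Proposition~\ref{prop:coupling} and set $R_k=\Pi_k$, $A=\Lambda^{-1}\Pi$ and $B=\Lambda\Pi$.

Conversely, assume \eqref{eq:envelope}. The measures $\Lambda\nu^w-B^w$ are nonnegative, and all have the same mass $t=\Lambda-|B|$. They are therefore the marginals of the nonnegative measure
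\[
N_+=t^{1-m}\bigotimes_w(\Lambda\nu^w-B^w),
\]
where we set $N_+=0$ if $t=0$. In the same way, there is a nonnegative measure $N_-$ with marginals $A^w-\Lambda^{-1}\nu^w$.

Put $\tilde B=B+N_+$ and $\tilde A=A-N_-$. The measure $\tilde A$ may be signed. We have
\[
\tilde A\le R_k\le\tilde B,\qquad \tilde B^w=\Lambda\nu^w,\qquad \tilde A^w=\Lambda^{-1}\nu^w .
\]
Now define
\[
\Pi=\frac{\tilde B-\tilde A}{\Lambda-\Lambda^{-1}},\qquad
Z=\Lambda\Pi-\tilde B=\Lambda^{-1}\Pi-\tilde A,\qquad
\Pi_k=R_k+Z .
\]
The measure $\Pi$ is nonnegative and has marginals $\nu^w$. Every marginal of $Z$ is therefore zero, so $\Pi_k^w=P_k^w$. Adding $Z$ to $\tilde A\le R_k\le\tilde B$ gives $\Lambda^{-1}\Pi\le\Pi_k\le\Lambda\Pi$. In particular, each $\Pi_k$ is a probability law. All these operations preserve measurability in $x$, so Proposition~\ref{prop:coupling} gives $\nu\in\cS(\Lambda)$.
\end{proof}

\section{Proof of Theorem \ref{thm:ceiling}}

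\begin{proof}
Let $\nu\in\cS_k(\Gamma)$ and $\Lambda=\Gamma\Gs^2$. If $\Lambda=1$, then $\nu^w=P_j^w$ for all $j$ and $w$, and product laws satisfy \eqref{eq:coupling}.

Suppose that $\Lambda>1$. Let $R_j$ be the true joint law of the potential outcomes in trial $j$. As in the proof of Proposition~\ref{prop:coupling}, each $R_j$ is within a factor $\Gs$ of the true joint law in the target. Hence $A\le R_j\le B$ for all $j$, where $A=\Gs^{-2}R_k$ and $B=\Gs^2R_k$. Moreover,
\[
\Lambda^{-1}B^w=\Gamma^{-1}P_k^w\le\nu^w\le\Gamma P_k^w=\Lambda A^w .
\]
Proposition~\ref{prop:envelope} gives $\nu\in\cS(\Lambda)$.
\end{proof}

\section{Proof of Theorem \ref{thm:example}}

Let $q$ be a prime, and set
\[
M=q^9,\qquad n=\frac{M-1}{q-1}\ge q^8,\qquad \delta=q^{-1/5},\qquad \eta=\frac{9(\Gs^2-1)}{q}.
\]
Since $\theta<1/2$, we may take $q$ so large that
\begin{equation}\label{eq:half}
\theta(1+\eta)\le\tfrac12 .
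\end{equation}
Let $V$ be the field with $M$ elements, viewed as a vector space over $\F_q$. A \emph{line} is a set $\{u+tv:t\in\F_q\}$ with $v\ne0$. There are $n$ directions, and the $M/q$ lines in each direction partition $V$. Two distinct points lie on exactly one line.

\subsection*{Step 1: The trials}

Let $\mathrm{Nm}(u)=\prod_{i=0}^8u^{q^i}\in\F_q$ be the field norm. Index the trials by the $K=q^{10}$ pairs $k=(\lambda,c)$, where $\lambda:V\to\F_q$ is linear and $c\in\F_q$. For $u\in V$, define
\[
\xi_u(k)=\ind\{\mathrm{Nm}(u)+\lambda(u)+c=0\}.
\]
For a function $f$ of the trial index, write $\langle f\rangle=K^{-1}\sum_kf(k)$.

\begin{lemm}\label{lem:design}
When $k$ is uniform, the variables $\xi_u(k)$, $u\in V$, are pairwise independent with mean $1/q$. For every trial $k$ and every line $\ell$, we have $\sum_{u\in\ell}\xi_u(k)\le9$.
\end{lemm}

\begin{proof}
For $u\ne u'$, the linear map $(\lambda,c)\mapsto(\lambda(u)+c,\lambda(u')+c)$ is onto $\F_q^2$. This proves the first claim. For $t\in\F_q$ we have
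\[
\mathrm{Nm}(u+tv)=\prod_{i=0}^8\bigl(u^{q^i}+tv^{q^i}\bigr).
\]
If $v\ne0$, the right side is a polynomial in $t$ of degree exactly nine. Adding $\lambda(u)+t\lambda(v)+c$ does not change the degree, so the sum has at most nine roots.
\end{proof}

Let $U$ take values in $V\cup\{\circ\}$, where $\circ$ is an extra symbol. For $u\in V$, set
\[
Q(U=u)=\frac{\theta\Gs}{M},\qquad
P_k(U=u)=\frac{\theta}{M}\bigl\{1+(\Gs^2-1)\xi_u(k)\bigr\},
\]
and give the remaining mass to $\circ$. Put $r=\theta q/M$. By Lemma~\ref{lem:design}, for every line $\ell$,
\begin{equation}\label{eq:line}
r\le P_k(U\in\ell)\le r(1+\eta),\qquad \theta\le P_k(U\in V)\le\theta(1+\eta).
\end{equation}

At each $u\in V$, the ratio $P_k(U=u)/Q(U=u)$ is $\Gs$ or $\Gs^{-1}$. At the extra symbol we have $Q(U=\circ)=1-\theta\Gs=\theta$. By \eqref{eq:half} and \eqref{eq:line}, $P_k(U=\circ)$ lies in $[\frac12,1-\theta]\subseteq[\theta,\theta\Gs]$. Assumption~\ref{assu:shift} therefore holds with parameter $\Gs$.

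\subsection*{Step 2: The arms}

We treat two designs together.

\emph{Design 1} has $Y(0)=1/2$ and one active arm for each of the $n$ directions. Give the lines distinct numerical codes in $[1-1/q,1]$. The outcome in an active arm is $0$ if $U=\circ$. Otherwise it is the code of the line through $U$ in that arm's direction.

\emph{Design 2} has $Y(0)=0$ and one active arm for each of the $nM/q$ lines. The outcome in arm $\ell$ is $\ind\{U\in\ell\}$.

In both designs the outcomes are fixed functions of $U$, so Assumption~\ref{assu:kernel} holds. Assumption~\ref{assu:overlap} is vacuous.

For a line $\ell$, let $E_\ell\subseteq[0,1]^m$ be the set of outcome vectors that report $\ell$. In Design 1 this means that the coordinate for the direction of $\ell$ equals the code of $\ell$. In Design 2 it means that coordinate $\ell$ equals one. The event $E_\ell$ depends on a single coordinate, so each candidate $\nu$ assigns it a probability $\nu(E_\ell)$. Its probability in trial $k$ is $P_k(U\in\ell)$. Define
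\[
s(\nu)=\frac1n\sum_\ell\nu(E_\ell),
\]
where the sum is over all lines.

A candidate in $\cS_\arm(\Lambda)$, for any $\Lambda$, is supported on the outcome values that occur in the trials. Its value of the contrast \eqref{eq:contrast} therefore satisfies
\begin{equation}\label{eq:tau-s}
\begin{aligned}
s(\nu)-\tfrac1q-\tfrac12\le\tau&\le s(\nu)-\tfrac12&&\text{in Design 1},\\
\tau&=(q/M)\,s(\nu)&&\text{in Design 2}.
\end{aligned}
\end{equation}

\subsection*{Step 3: What the arms show separately}

Fix an active arm, and let $t=\theta$ in Design 1 and $t=r$ in Design 2. Put $p=t(1+\eta)$, so that $p\le\frac12$. By \eqref{eq:line}, each nonzero outcome value has probability in $[r,r(1+\eta)]$ in every trial. The outcome $0$ has probability in $[1-p,1-t]$. Since
\[
\frac{1-t}{1-p}=1+\frac{t\eta}{1-p}\le1+\eta,
\]
we obtain
\begin{equation}\label{eq:close}
P_j^w\le(1+\eta)P_k^w\qquad\text{for all }j,k,w.
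\end{equation}

For $\Gamma\ge1+\eta$, define a candidate $\nu_\Gamma$ as follows. In each active arm it gives mass $r(1+\eta)/\Gamma$ to each nonzero outcome value, and mass $1-p/\Gamma$ to $0$. In the control arm it is the same point mass as in the trials.

At a nonzero value of an active arm, the ratio of the trial probability to the candidate probability lies in $[\Gamma/(1+\eta),\Gamma]\subseteq[1,\Gamma]$. At $0$, this ratio is at most one, because $p/\Gamma\le t$. It is at least $1/\Gamma$, because
\[
\Gamma(1-p)-(1-p/\Gamma)=(\Gamma-1)\{1-p(1+1/\Gamma)\}\ge0 .
\]
There are $nM/q$ lines, so we have shown that
\begin{equation}\label{eq:candidate}
\nu_\Gamma\in\cS_\arm(\Gamma),\qquad s(\nu_\Gamma)=\theta(1+\eta)/\Gamma .
\end{equation}

\subsection*{Step 4: What the arms show together}

For a function $f$ of the trial index, define the linear functionals
\[
\beta_u(f)=\langle(q\xi_u-1)f\rangle,\qquad
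T_\ell(f)=\langle f\rangle+\sum_{u\in\ell}\beta_u(f).
\]

\begin{lemm}\label{lem:test}
If $0\le f\le\Lambda$, then every set $\mathcal L$ of lines satisfies
\[
\sum_{\ell\in\mathcal L}T_\ell(f)\le\Lambda(1+\delta)\,\#\mathcal L+\Lambda\delta n .
\]
\end{lemm}

\begin{proof}
We have $0\le\langle f\rangle\le\Lambda$. For every point $u$,
\begin{equation}\label{eq:onepoint}
\langle f\rangle+\beta_u(f)=q\langle\xi_uf\rangle\le\Lambda .
\end{equation}
By Lemma~\ref{lem:design}, the functions $(q\xi_u-1)/\sqrt{q-1}$ are orthonormal under $\langle\cdot\rangle$. Bessel's inequality gives
\[
\sum_u\beta_u(f)^2\le(q-1)\langle f^2\rangle\le q\Lambda^2 .
\]
Call $u$ \emph{heavy} if $\beta_u(f)>\Lambda\delta/q$. There are at most $q^3/\delta^2$ heavy points. Since two points determine a line, at most $q^6/\delta^4$ lines contain two or more heavy points.

Suppose that $\ell$ contains at most one heavy point. The term $\langle f\rangle$, together with the term of the heavy point if there is one, contributes at most $\Lambda$ by \eqref{eq:onepoint}. The other points contribute at most $\Lambda\delta$ in total. Hence $T_\ell(f)\le\Lambda(1+\delta)$.

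On every line, $T_\ell(f)\le\Lambda+q\Lambda$, because \eqref{eq:onepoint} implies $\beta_u(f)\le\Lambda$. The lines with two or more heavy points therefore add at most
\[
q\Lambda\cdot q^6/\delta^4=\Lambda\delta q^8\le\Lambda\delta n
\]
to the bound $\Lambda(1+\delta)\,\#\mathcal L$. Here we used $\delta^{-5}=q$.
\end{proof}

We next evaluate the functionals on the observed probabilities $g_\ell(k)=P_k(U\in\ell)$. By Lemma~\ref{lem:design},
\[
\langle g_\ell\rangle=\frac\theta M(q+\Gs^2-1),\qquad
\beta_u(g_\ell)=\frac\theta M(\Gs^2-1)\Bigl(1-\frac1q\Bigr)\quad\text{for }u\in\ell .
\]
Thus $T_\ell(g_\ell)=\theta\Gs^2q/M$. Summing over all $nM/q$ lines gives
\begin{equation}\label{eq:data}
\sum_\ell T_\ell(g_\ell)=n\theta\Gs^2 .
\end{equation}

Now let $\nu\in\cS(\Lambda)$, and take $\Pi,\Pi_1,\dots,\Pi_K$ from Proposition~\ref{prop:coupling}. These laws have a common finite support. For $y$ in that support, put $f_y(k)=\Pi_k(y)/\Pi(y)$, so that $0\le f_y\le\Lambda$. Since $E_\ell$ depends on one coordinate, the marginal constraints give
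\[
g_\ell=\sum_{y\in E_\ell}\Pi(y)f_y,\qquad \Pi(E_\ell)=\nu(E_\ell).
\]
Apply Lemma~\ref{lem:test} to each $f_y$, with $\mathcal L=\{\ell:y\in E_\ell\}$. By \eqref{eq:data} and linearity,
\[
n\theta\Gs^2=\sum_y\Pi(y)\sum_{\ell:\,y\in E_\ell}T_\ell(f_y)
\le\Lambda(1+\delta)\,n\,s(\nu)+\Lambda\delta n .
\]
For every $\Lambda\ge1$ and every $\nu\in\cS(\Lambda)$, we conclude that
\begin{equation}\label{eq:sharp}
s(\nu)\ge\frac{\theta\Gs^2/\Lambda-\delta}{1+\delta}\ge\frac{\theta\Gs^2}{\Lambda}-\delta(1+\theta\Gs^2).
\end{equation}

\subsection*{Step 5: Conclusion}

Use Design 1, and choose $q$ so large that \eqref{eq:half} holds, $\eta\le\epsilon$, and $\delta(1+\theta\Gs^2)+1/q\le\epsilon$. By Bertrand's postulate we can take $q=O(\epsilon^{-5})$ as $\epsilon\to0$, which gives the stated numbers of arms and trials.

The first part of (a) follows from \eqref{eq:close}. By \eqref{eq:line}, $\tau_k+\frac12$ lies between $\theta(1-1/q)$ and $\theta(1+\eta)$, which gives the second part. Part (b) follows from \eqref{eq:tau-s} and \eqref{eq:candidate}. The lower bound in (c) follows from \eqref{eq:tau-s} and \eqref{eq:sharp}. For the upper bound, any $\nu\in\cS(\Lambda)$ has $\nu(E_\ell)\le\Lambda r(1+\eta)$ for all $\ell$, and so $s(\nu)\le\Lambda\theta(1+\eta)$.

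For the last assertion, use Design 2, whose outcomes are binary. Since $\Lambda<\Gamma\Gs^2$, we have $\theta/\Gamma<\theta\Gs^2/\Lambda$. Take $q$ so large that \eqref{eq:half} holds, $\eta\le\min\{\epsilon,\Gamma-1\}$, and
\[
\frac{\theta(1+\eta)}{\Gamma}<\frac{\theta\Gs^2}{\Lambda}-\delta(1+\theta\Gs^2).
\]
By \eqref{eq:tau-s}, \eqref{eq:candidate} and \eqref{eq:sharp}, the value of $\tau$ at $\nu_\Gamma$ belongs to $I_\arm(\Gamma)$ and is smaller than every point of $I(\Lambda)$. The first part of (a) again follows from \eqref{eq:close}. \qed

\section{Proof of Theorem \ref{thm:observable}}

\begin{proof}
The measures $a_w$ and $b_w$ are measurable in $x$, because finitely many kernels on $[0,1]$ have jointly measurable densities with respect to their sum. Let $Q^w$ be the true target law in arm $w$. We have $\Gs^{-1}Q^w\le P_k^w\le\Gs Q^w$ for every $k$. Hence $\Gs^{-1}Q^w\le a_w\le b_w\le\Gs Q^w$, and taking total masses gives $L\le\Gs$.

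Let $\nu\in\cS_\arm(\Gamma)$ and $\Lambda=\Gamma L^{m-1}$. If $\Lambda=1$, then $\Gamma=1$, so $\nu^w=P_k^w$ for all $k$ and $w$, and product laws satisfy \eqref{eq:coupling}. Otherwise, set
\[
R_k=\bigotimes_wP_k^w,\qquad A=\bigotimes_wa_w,\qquad B=\bigotimes_wb_w .
\]
Then $A\le R_k\le B$. Since $\nu\in\cS_\arm(\Gamma)$, we have $\Gamma^{-1}\nu^w\le a_w$ and $b_w\le\Gamma\nu^w$. Therefore
\[
B^w=b_w\prod_{v\ne w}|b_v|\le\Lambda\nu^w,\qquad
A^w=a_w\prod_{v\ne w}|a_v|\ge\Lambda^{-1}\nu^w .
\]
Proposition~\ref{prop:envelope} gives $\nu\in\cS(\Lambda)$.
\end{proof}

\section{Proof of Theorem \ref{thm:two}}

\begin{proof}
Choose a rational number $\rho\in(1,\Gs]$ with $\Lambda<\rho\Gamma$. Write $\rho=(K-j)/j$ with integers $1\le j<K$. For $i\in\{0,\dots,K-1\}$, call trial $k$ \emph{high at $i$} if $k-i$ is congruent to one of $1,\dots,j$ modulo $K$. Each trial is high at $j$ values of $i$, and each $i$ has $j$ high trials.

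Let $U=(D,J)$, with $D$ and $J$ independent in every location. The variable $D$ is Bernoulli with mean $\Gamma/(1+\Gamma)$ everywhere. In the target, $J$ is uniform on $\{0,\dots,K-1\}$. In trial $k$, let
\[
P_k(J=i)=
\begin{cases}
\rho/K&\text{if $k$ is high at $i$},\\
1/(\rho K)&\text{otherwise}.
\end{cases}
\]
These probabilities sum to one. Set $Y(1)=D$ and $Y(0)=\kappa J/K$, where $\kappa\in(0,1]$ is chosen below. The assumptions hold with parameter $\rho$, and hence with parameter $\Gs$.

Put $s_0=1/(1+\Gamma)$. Consider the candidate under which $Y(1)$ is Bernoulli with mean $s_0$ and $Y(0)$ has its true target law. It lies in $\cS_\arm(\Gamma)$, since $\rho\le\Gamma$. Thus $I_\arm(\Gamma)$ contains a point that is at most $s_0$.

Now let $\nu\in\cS(\Lambda)$ and $s=\nu^1(\{1\})$. Take $\Pi$ and $\Pi_k$ from Proposition~\ref{prop:coupling}. Denote by $(d,i)$ the outcome vector with $Y(1)=d$ and $Y(0)=\kappa i/K$. If $k$ is high at $i$, we use $\Pi_k(1,i)\le\Lambda\Pi(1,i)$. Otherwise we use
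\[
\Pi_k(1,i)=\frac1{\rho K}-\Pi_k(0,i)\le\frac1{\rho K}-\frac{\Pi(0,i)}{\Lambda}.
\]
Summing over $k$ and $i$ gives
\[
\frac{K\Gamma}{1+\Gamma}\le j\Lambda s+(K-j)\Bigl(\frac1\rho-\frac{1-s}{\Lambda}\Bigr).
\]
After division by $j$, this becomes
\begin{equation}\label{eq:twoarm}
\frac{(1+\rho)\Gamma}{1+\Gamma}\le\Lambda s+1-\frac{\rho(1-s)}{\Lambda}.
\end{equation}

The right side of \eqref{eq:twoarm} is affine and increasing in $s$, and strictly increasing in $\Lambda$. Equality holds at $s=s_0$ and $\Lambda=\rho\Gamma$. Since $\Lambda<\rho\Gamma$, it follows that $s\ge s_0+c$ for a constant $c>0$ that depends only on $\rho$, $\Gamma$ and $\Lambda$.

Choose $\kappa=\min\{c/2,1\}$. Every point of $I(\Lambda)$ is then at least $s_0+c-\kappa>s_0$. Hence $I_\arm(\Gamma)\not\subseteq I(\Lambda)$.
\end{proof}

\end{document}
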